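# UNIQUENESS OF DEEP RATIONAL NETWORK PARAMETERIZATIONS AND EXACT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider feedforward networks in which each node is fed by at most $K$ hidden units and the activation function is $(1+z^2)^{-m}$, where $m$ is a suitable polynomial in $K$. At every depth, the input-output function determines the reduced network up to permutations and sign flips. At every fixed depth, rational weights can be computed exactly from queries in expected polynomial time. No genericity, rank or separation condition is imposed on the weights. The activation has to depend on $K$: for every rational activation, uniqueness fails in sufficiently wide networks with two hidden layers.

## 1 Introduction

Hecht-Nielsen (1990) suggested that learning might become faster if one knew which weight vectors give the same input-output function. For one hidden layer, Sussmann (1992) showed that hyperbolic tangent allows only permutations and sign flips. Kainen, Kůrková, Kreinovich and Sirisengtaksin (1994) proved the same for the Gaussian and for bounded even or odd rational functions such as $1/(1+z^2)$. They proposed uniqueness as a criterion for choosing an activation function, but gave no learning algorithm.

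For deep networks based on hyperbolic tangent, uniqueness was proved by Fefferman (1994) under genericity conditions and by Vlačić and Bölcskei (2021) in general. Their arguments depend on the activation having infinitely many poles. They do not cover rational activations, which are now used in deep learning (Boullé et al., 2020). For polynomial activations of large degree, Finkel et al. (2025) and Kohn et al. (2026) study the parameterization through linear independence of powers and compositions.

Less is known about finding the weights. Chen et al. (2021) learn arbitrary one-hidden-layer ReLU networks from queries in polynomial time. Methods for deeper networks are partly heuristic, or assume general position, full rank or sign conditions (e.g., Rolnick and Kording (2020), Carlini et al. (2020), Daniely and Granot (2021), Fiedler et al. (2021) and Tang et al. (2026)). We know of no earlier polynomial-time algorithm that recovers fully connected nonlinear networks with two or more hidden layers and arbitrary weights.

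This paper gives such an algorithm for the functions $(1+z^2)^{-m}$, which connect $1/(1+z^2)$ to the Gaussian. It rests on a uniqueness theorem valid for all weights and all depths, provided the fan-in is small compared with the degree. We also show that the uniqueness theorem of Kainen et al. does not extend to unrestricted deep networks for any rational activation. Definitions and two tools are in section 2, the results are stated in section 3, and section 4 contains the proofs.

## 2 Networks and sign-uniqueness

A *rational activation function* is a real rational function $s$ with no real poles. It is asymptotically constant exactly when it is bounded on $\mathbf R$. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Degree is subadditive under sums, products and quotients.

A *network* with input $\mathbf x\in\mathbf R^n$ has hidden units $1,\dots,N$ and an output node $N+1$. The *potential* of node $v$ is

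$$z_v=\mathbf w_v\cdot\mathbf x+b_v+\sum_{u<v}\beta_{vu}\,s(z_u).\tag{1}$$

Put $\beta_{vu}=0$ for $u\ge v$. The *input-output (I/O) function* is $z_{N+1}$, and networks with the same I/O function are *functionally equivalent*.

Call $u$ a *parent* of $v$ if $\beta_{vu}\ne0$. The *fan-in* is the largest number of parents of a node, the output included. Connections from the inputs are not counted. The *depth* is the largest number of hidden units in a chain of parents. A network is *layered* if only its first layer receives the inputs and every other node has all its parents in the preceding layer. Thus a fully connected layered network of width $K$ has fan-in at most $K$.

If $s$ is even or odd, a *sign flip* of a hidden unit negates its incoming weights and bias and, for odd $s$, its outgoing weights. A network is *reduced* if

(i) every hidden unit is a parent of some node;

(ii) every hidden unit $v$ has a parent or has $\mathbf w_v\neq\mathbf 0$;

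(iii) the vectors $(\mathbf w_v,b_v,\beta_{v1},\dots,\beta_{vN})$ of the hidden units are distinct, and are distinct up to sign if $s$ is even or odd.

A unit violating (i) can be deleted, one violating (ii) can be absorbed into biases, and two violating (iii) can be merged. This proves:

**Proposition 1.** *Every network is functionally equivalent to a reduced one of no greater fan-in or depth.*

An even or odd activation has the *sign-uniqueness property at fan-in $K$* if any two functionally equivalent reduced networks of fan-in at most $K$ differ only by a permutation of hidden units and sign flips. Their sizes, depths and connections are not assumed to agree. Throughout, $K\ge1$.

Our starting point is the following result of Kainen et al. (1994).

**Theorem 1.** *For a bounded, non-constant, even or odd rational activation, functionally equivalent reduced layered networks with one hidden layer differ only by a permutation and sign flips.*

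We use two tools, both proved in section 4. The first is an induction over the units, of the kind used by Kohn et al. (2026) for polynomial activations.

**Proposition 2.** *Let $s$ be a bounded, even or odd rational activation. Suppose that $1,s(g_1),\dots,s(g_k)$ are linearly independent whenever $k\le2K$ and the $g_j$ are non-constant I/O functions, distinct up to sign, of single-input networks of fan-in at most $K$. Then $s$ has the sign-uniqueness property at fan-in $K$.*

The second is a form of the classical Wronskian estimate; see Newman and Slater (1979) and Brownawell and Masser (1986).

**Proposition 3.** *Let $a_1,\dots,a_t,P_1,\dots,P_t$ be non-zero polynomials in one variable, over a field whose characteristic is zero or exceeds the degree of every $a_jP_j^m$. Suppose that the $a_jP_j^m$ are linearly dependent, that any $t-1$ of them are independent, and that $\gcd(P_1,\dots,P_t)=1$. Then*

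$$\bigl(m-t(t-2)\bigr)\max_j\deg P_j\le\sum_j\deg a_j.$$

For rational functions $h_j$ in place of the $P_j$, divide by a common factor to obtain polynomials with greatest common divisor 1. When $m>t(t-2)$, the inequality then holds with $\max_{i,j}\deg(h_i/h_j)$ in place of $\max_j\deg P_j$.

## 3 Main results

Put

$$s_m(z)=(1+z^2)^{-m}.$$

The rescaled functions $s_m(z/\sqrt m)$ converge uniformly to the Gaussian.

**Theorem 2.** *If $m>36K^4$, then $s_m$ has the sign-uniqueness property at fan-in $K$.*

For almost every denominator, degree linear in $K$ is enough.

**Theorem 3.** *Let $s(z)=P(z)/Q(z^2)$ be a bounded, even or odd rational activation in lowest terms. Suppose that $Q$ is monic of degree at least $12K$ and that its other coefficients are algebraically independent over $\mathbf Q$. Then $s$ has the sign-uniqueness property at fan-in $K$.*

Both theorems hold for all real weights, including weights chosen with knowledge of $s$.

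Some hypothesis is needed. The function $s=s_1$ is covered by Theorem 1, yet

$$s\bigl(1+3s(x)\bigr)=1-s\bigl(1-\tfrac34s(x/2)\bigr),$$

because the two outer arguments are reciprocals. This identity is special to $s_1$, but the failure of uniqueness is not.

**Theorem 4.** *Let $s$ be any non-polynomial rational activation, and let $L\ge2$ and $d\ge1$. For every non-polynomial real rational function $F$ without real poles, there is a non-constant finite sum*

$$\sum_k c_kF(a_kx+b_k),\qquad a_k>0,$$

*which is the I/O function of a reduced layered network with activation $s$ and exactly $L$ hidden layers. In this network, the outputs of the units in each layer are linearly independent modulo constants, and all potentials in the last hidden layer have degree greater than $d$.*

Taking $F=s$ gives a function computed by reduced networks of depth 1 and of depth $L$. So the I/O function does not even determine the depth. Taking $F=s\circ s$, $L=2$ and $d=\deg s$ gives two equivalent reduced networks with two hidden layers and no second-layer unit in common. Polynomial activations already fail with one hidden layer (Kainen et al., 1994). Hence no rational activation gives uniqueness for all deep networks, and in Theorem 2 the exponent $m$ must grow with $K$.

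Our principal result turns Theorem 2 into a learning algorithm.

**Theorem 5.** *Let $m\ge27(K+1)^6$ and $L\geq1$. Let $f$ be the I/O function of any network with activation $s_m$, $n$ inputs, fan-in at most $K$ and depth at most $L$, whose parameters are fractions with numerators and denominators of at most $B$ bits.*

*There is a randomized algorithm which, given $n,m,K,L,B$, asks for the values of $f$ at $2(3mK)^L+1$ rational points and returns the reduced network of fan-in at most $K$ that computes $f$. The points do not depend on $f$. The answer is always correct, and the expected number of bit operations is polynomial in $n$, $B$ and $m^L$.*

With $m=27(K+1)^6$ and fixed depth, the time is polynomial in the input dimension, the width and the bit length of the weights. With $K$ and $m$ fixed, it is polynomial up to depth $O(\log n)$. The weight matrices may be singular, different units may be nearly identical, and connections may skip layers.

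The algorithm uses the following result on sums of powers.

**Theorem 6.** *Let $m\ge27K^6$ and let $F=\sum_{j=1}^kc_jh_j^m$, where $k\le K$, the $c_j$ are non-zero rational numbers, and the $h_j\in\mathbf Q(x)$ are distinct and satisfy $h_j(\infty)=1$. Suppose that the $c_j$ and the full coefficient lists of the $h_j$ occupy at most $B$ bits. Given $F,K,m,B$, a randomized algorithm finds all the $c_j$ and $h_j$ in expected time polynomial in $m$ and $B$.*

The idea of separating powers by a differential equation is due to García-Marco et al. (2017), who treated powers of affine functions. For powers of polynomials, Garg et al. (2020) assume non-degeneracy, while Shpilka and Tal (2026) take the exponent large compared with the degrees of the polynomials. In a deep network, the $h_j$ can have degree much greater than $m$. It is therefore essential that the condition on $m$ involves only $K$.

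Theorem 5 concerns computation with precise data. The queried values are fractions of polynomial length, so polynomially many correct bits suffice, but we claim no tolerance to larger errors. The precision must grow exponentially with depth. Indeed, $0\le1-s_m(z)\le\min(1,mz^2)$, so the chain $z_{v+1}=(1-s_m(z_v))/(2m)$ satisfies $0\le z_{L+1}\le2^{-2^{L-1}}$, whatever the weights of its first unit. We do not know the best dependence of the degree on $K$ in Theorems 2, 3 and 5.

## 4 Proofs

We use the fact that polynomials are linearly independent if and only if their Wronskian is non-zero, provided the characteristic is zero or exceeds their degrees.

**Proof of Proposition 2.**

Finitely many non-constant rational functions on $\mathbf R^n$ which are distinct up to sign remain so on a general line. Also, a bounded affine function is constant. So the hypothesis gives the following for every $n$.

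(∗) If $g_1,\dots,g_k$, $k\le2K$, are non-constant potentials of networks of fan-in at most $K$, distinct up to sign, then no non-trivial linear combination of the $s(g_j)$ is affine.

In a reduced network, the potentials of the hidden units are non-constant and distinct up to sign. To see this, assume it for the units before $v$. If $z_v$ were constant, (∗) applied to the parents of $v$ would contradict (ii). If $z_v=\pm z_u$ with $u<v$, then (∗) applied to the parents of $u$ and $v$ together would contradict (iii).

Now take two equivalent reduced networks. Match a hidden unit of the first with one of the second if their potentials agree up to sign. This is a partial bijection, and after sign flips matched units have equal potentials. Match the two output nodes as well.

Subtract the expansions (1) of two matched nodes. By (∗), every parent of either node is matched with a parent of the other, with the same weight. The input weights and biases of the two nodes then agree too. By (i), repeatedly passing to parents from the output reaches every hidden unit. □

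**Proof of Proposition 3.**

We may assume $m>t(t-2)$. The Wronskian of any $t-1$ of the polynomials $a_jP_j^m$ is a non-zero constant multiple of one non-zero polynomial $W$. The column belonging to $j$ is divisible by $P_j^{m-t+2}$. For each irreducible polynomial, we can omit an index $j$ for which it does not divide $P_j$. Hence $\prod_jP_j^{m-t+2}$ divides $W$.

Put $\Delta=\max_j\deg P_j$. Omitting instead an index with $\deg P_j=\Delta$ gives

$$(m-t+2)\sum_j\deg P_j\le\deg W\le\sum_j\deg a_j+m\sum_j\deg P_j-m\Delta.$$

Since $\sum_j\deg P_j\le t\Delta$, the result follows. □

**Proof of Theorem 2.**

Call a function of one variable *short* if it equals $\ell+\sum_{j=1}^Kc_jh_j^m$, with $\ell$ affine, the $c_j$ real, and the $h_j$ real rational functions. Every potential of a single-input network with activation $s_m$ and fan-in at most $K$ is short.

**Lemma 1.** *Let $m>36K^4$. Let $g$ be such a potential, non-constant, and let $g_*$ be short. If $1+g^2=c(1+g_*^2)$ for a constant $c$, then $c=1$ and $g_*=\pm g$.*

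*Proof.* Clearly $c>0$. Suppose $c\ne1$, and put $u=g+\sqrt c\,g_*$ and $v=g-\sqrt c\,g_*$. Then $uv=c-1$.

The quotients of monic real polynomials form a free abelian group. Give it a total order compatible with multiplication. Collecting proportional terms in $g$ and $g_*$, write

$$u=\sum_{h\in H}u_hh^m,\qquad v=\sum_{h\in H}v_hh^m.$$

Here $H$ is a subset of this group, $1\in H$, $|H|\le2K+1$, and the coefficients are polynomials of degree at most 1.

The product set $HH$ has at most $(K+1)(2K+1)\le6K^2$ elements. Their $m$-th powers satisfy no non-trivial relation with coefficients of degree at most 2. Otherwise Proposition 3, applied to a minimal dependent set of $t$ terms, would give $m-t(t-2)\le2t$, and so $m\le36K^4$.

We may therefore compare coefficients in $uv=c-1$. The product of the largest elements occurring in $u$ and in $v$ is 1, and so is the product of the smallest. Thus $u$ and $v$ each have one term, and they are constant multiples of $h^m$ and $h^{-m}$ for some $h$. Since $g=(u+v)/2$ is non-constant, $h\ne1$, and both $h$ and $h^{-1}$ occur in the expansion of $g$. So two parents have non-constant potentials $g_1,g_2$ with

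$$(1+g_1^2)(1+g_2^2)=c'$$

for a constant $c'$. Evaluation at a general real point shows that $c'>1$.

The function $\phi=1+g_1^2=c'/(1+g_2^2)$ takes each of the four values $1,\infty,c',0$ only with even multiplicity. Its total ramification on the Riemann sphere is therefore at least $2\deg\phi$. By the Riemann–Hurwitz formula it equals $2\deg\phi-2$, a contradiction. □

Now let $g_1,\dots,g_k$ be as in Proposition 2. By Lemma 1, no two of the functions $1,(1+g_1^2)^{-1},\dots,(1+g_k^2)^{-1}$ are proportional. Since $m>(2K+1)(2K-1)$, Proposition 3 with constant $a_j$ shows that their $m$-th powers are linearly independent. Proposition 2 completes the proof. □

**Proof of Theorem 3.**

The roots $q_1,\dots,q_r$ of $Q$ are algebraically independent. Let $Z$ be the set of these roots. We count shared values, as in Nevanlinna's five-value theorem. The count adapts a standard deformation argument for curves through very general points (see Xu, 1994).

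**Lemma 2.** *Let $u,v\in\mathbf C(x)$ be distinct, non-constant and of degree at most $D$. Fewer than $6D$ points of the Riemann sphere are mapped into $Z$ by both $u$ and $v$.*

*Proof.* Let $\Phi(X,Y)$ be an irreducible polynomial with $\Phi(u,v)=0$, scaled so that one coefficient is 1.

Suppose first that its coefficients are all algebraic. Then $\Phi(q_a,q_b)=0$ is impossible for $a\ne b$. For $a=b$ it forces $X-Y$ to divide $\Phi$, which gives $u=v$. So in this case there are no such points.

Otherwise, extend $Z$ to a transcendence basis of $\mathbf C$ over $\mathbf Q$. The partial derivatives with respect to the basis elements extend to derivations of $\mathbf C$, and only algebraic numbers are annihilated by all of them. Choose one, $\delta$, which does not annihilate all coefficients of $\Phi$. It annihilates every element of $Z$ with at most one exception.

Let a superscript $\delta$ denote its action on coefficients. The polynomial $\Phi^\delta$ is non-zero, has degree at most $\deg\Phi$, and lacks a monomial of $\Phi$. It is therefore not divisible by $\Phi$, so $\Phi^\delta(u,v)\ne0$.

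Put $\nu=u^\delta v'-v^\delta u'$. Applying $\delta$ and $d/dx$ to $\Phi(u,v)=0$ gives

$$\Phi_X(u,v)\,\nu=-\Phi^\delta(u,v)\,v'.$$

Hence $\nu\neq0$. By the quotient rule, its numerator has degree at most $4D-2$.

If $z$ is finite and $u(z),v(z)$ are finite and annihilated by $\delta$, then

$$u^\delta(z)+u'(z)\,\delta z=0=v^\delta(z)+v'(z)\,\delta z,$$

so $\nu(z)=0$. The only other points to count are $\infty$ and at most $2D$ points where $u$ or $v$ takes the exceptional value. The total is at most $6D-1$. □

Suppose that $\sum_{j=1}^kc_js(g_j)$ is constant, where $k\geq1$, all $c_j\ne0$, and the $g_j$ are as in Proposition 2. The functions $u_j=g_j^2$ are distinct, and the poles of $s(g_j)$ are exactly the points of $u_j^{-1}(Z)$. Let $u_1$ have the largest degree, $D$.

By the Riemann–Hurwitz formula, $u_1^{-1}(Z)$ has at least $(r-2)D+2$ points. By Lemma 2, at most $6D(2K-1)$ of them are poles of other terms. Since $r\ge12K$, some pole of $s(g_1)$ is not cancelled, a contradiction. So Proposition 2 applies. □

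**Proof of Theorem 4.**

Theorem 1 was proved by following an extreme pole under affine changes of variable. We use the same action, together with the amenability of the affine group.

Let $\mathcal A$ be the group of maps $\gamma(x)=ax+b$ with $a>0$ and $b$ real. It acts simply transitively on the upper half-plane $\mathbf H$, and it acts on functions by $\gamma F=F\circ\gamma^{-1}$. Let $\mathcal R$ be its real group ring. The lexicographic order on the pairs $(a,b)$ is invariant under multiplication on either side, so $\mathcal R$ has no zero divisors. Also, $\mathcal A$ is solvable and hence amenable.

By a theorem of Tamari (1957), the group algebra of an amenable group satisfies the left and right Ore conditions if it has no zero divisors. Thus $\mathcal R$ has a division ring of fractions $\mathcal D$ with the following properties (Lam, 1999, §10):

- any finitely many elements of $\mathcal D$ are carried into $\mathcal R$ by right multiplication by one non-zero element of $\mathcal R$;
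- an element of a left $\mathcal R$-module $X$ vanishes in $\mathcal D\otimes_{\mathcal R}X$ exactly when a non-zero element of $\mathcal R$ annihilates it.

Let $M$ be the space of real rational functions without real poles, taken modulo polynomials. Write $\operatorname{pp}(F)$ for the principal part of $F$ at $i$, and let $\Pi$ be the real vector space of all principal parts at $i$. By partial fractions,

$$F\longmapsto\sum_{\gamma\in\mathcal A}\gamma\otimes\operatorname{pp}(F\circ\gamma)$$

identifies $M$ with the free left $\mathcal R$-module $\mathcal R\otimes\Pi$.

Let $V_0$ be the space of affine functions. Let $V_j$ be spanned by 1 and the functions $s(g)$ with $g\in V_{j-1}$. Finally, let $V$ be spanned by the $s(g)$ with $g\in V_{L-1}$ and $\deg g>d$. All these spaces are invariant under $\mathcal A$. Fix a finite pole $p$ of $s$, and let $\mu$ be its order.

**Lemma 3.** *Let $\rho\in\Pi$ have order a positive multiple of $\mu$, and let $E\subset\mathbf H\setminus\{i\}$ be countable. Some element of $V$ has principal part $\rho$ at $i$ and no pole in $E$.*

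*Proof.* Let $V'$ consist of the elements of $V_{L-1}$ with no pole in $E\cup\{i\}$. We first show that elements of $V'$ attain arbitrary finite Taylor expansions at any finitely many points of $E\cup\{i\}$. If not, a non-zero real-linear functional $\lambda$ of these Taylor coefficients vanishes on $V'$.

Let $\phi\in V_{L-1}$ be the $(L-1)$-fold iterate of $s$. It is not a polynomial, since a non-constant real rational function takes the non-real value $p$ at a finite point. By simple transitivity, $\phi(ax+b)\in V'$ for all but countably many pairs $(a,b)$ with $a>0$. By continuity, for $|b|\le1$ and all small $a>0$,

$$0=\lambda\bigl(\phi(ax+b)\bigr)=\sum_{k\ge0}\frac{a^k}{k!}\phi^{(k)}(b)\,\lambda(x^k).$$

No derivative of $\phi$ vanishes identically, so $\lambda$ vanishes on all real polynomials. These attain arbitrary Taylor data at finitely many points of $\mathbf H$, by Hermite interpolation at the points and their conjugates. Hence $\lambda=0$, a contradiction.

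Near $p$, write $s=\xi^{-\mu}$, where $\xi$ is a local coordinate vanishing at $p$. Near $i$, write $\rho=\eta^{-\mu}$, with $\eta$ holomorphic and $\eta(i)=0$. Solving $\xi(g)=\eta$ gives a holomorphic germ $g$ with $s(g)=\rho$. Truncate it and add a high power of $x-i$. This gives a complex polynomial $\tilde g$ of degree greater than $d$ with $\operatorname{pp}(s(\tilde g))=\rho$.

Choose $N>d+\deg\tilde g$ so large that the condition

$$g-\tilde g=O\bigl((x-i)^N\bigr)\tag{2}$$

implies $\operatorname{pp}(s(g))=\rho$. For rational $g$, it also implies $\deg g>d$, since otherwise $g-\tilde g$ would be non-zero of degree less than $N$.

Take $g_0\in V'$ satisfying (2). Since $g_0$ is non-constant, it maps only finitely many points of $E$ to poles of $s$. Take $g_1\in V'$ which equals 1 at these points and vanishes to order at least $N$ at $i$. For each $e\in E$, the number $g_0(e)+tg_1(e)$ is a pole of $s$ for only finitely many real $t$. So $s(g_0+tg_1)$ has the required properties for all but countably many $t$. □

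We claim that $AF$ lies in $V$ modulo polynomials for some non-zero $A\in\mathcal R$. Suppose not, and let $\bar V$ be the image of $V$ in $M$. Then $F$ is non-zero in $\mathcal D\otimes_{\mathcal R}(M/\bar V)$. A linear functional on this vector space gives a non-zero $\mathcal R$-linear map $\Theta:M\to\mathcal D$ which vanishes on $\bar V$. The principal parts allowed in Lemma 3 span $\Pi$, so one of them satisfies $\Theta(1\otimes\rho)\ne0$.

The principal parts of order at most $k$ form a finite-dimensional space $\Pi_k$. Choose a non-zero $r_k\in\mathcal R$ with $\Theta(1\otimes\Pi_k)r_k\subset\mathcal R$. All these elements are supported in one finite set $S_k\subset\mathcal A$. Put

$$E=\{\gamma(i):\ \gamma\ne1,\ \gamma\in S_kS_k^{-1}\text{ for some }k\}.$$

Let $G\in V$ be given by Lemma 3, and let $k$ bound the orders of its poles. Then

$$0=\Theta(G)r_k=\sum_\gamma\gamma\,\Theta\bigl(1\otimes\operatorname{pp}(G\circ\gamma)\bigr)r_k.$$

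The term with $\gamma=1$ is non-zero and is supported in $S_k$. Every other non-zero term is supported in $\gamma S_k$, where $\gamma(i)$ is a pole of $G$. As $\gamma(i)\notin E$, this set is disjoint from $S_k$. The sum therefore cannot vanish, which proves the claim.

Multiplying $A$ on the left by a high power of a finite-difference operator removes the polynomial. We may thus assume $AF\in V$. Since $M$ is free over a ring without zero divisors, $AF$ is not a polynomial.

By the definition of $V$, the function $AF$ is computed by a layered network with $L$ hidden layers whose last-layer potentials have degree greater than $d$. In each layer, keep a set of units whose outputs form a basis modulo constants for the span of that layer, and express the other outputs through them. Then delete the units which do not lead to the output. The remaining potentials are unchanged, and the network is reduced. No layer is empty, because $AF$ is non-constant. □

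**Proof of Theorem 5, assuming Theorem 6.**

Here and below we use standard polynomial-time algorithms for linear algebra, resultants and rational reconstruction, and randomized ones for finding primes and factoring polynomials (von zur Gathen and Gerhard, 2013).

Put $D=(3mK)^L$. If $g=X/Y$, then $s_m(g)=Y^{2m}/(X^2+Y^2)^m$. By induction, in a single-input network with $B$-bit parameters every potential is a quotient of integer polynomials of degree at most $D$, with coefficients of $O(DB)$ bits. Mignotte's bound on factors gives a polynomial bound in lowest terms as well.

Reduce the unknown network as in Proposition 1. Each new weight is a sum of at most $K$ old ones. The constants absorbed into biases are values at $\mathbf x=\mathbf 0$, to which the preceding bound applies. So, after increasing $B$ polynomially, we may assume that the network is reduced.

*Passing to one input.* Put $\varepsilon=2^{-3B-3}$ and $\mathbf q=(1,\varepsilon,\dots,\varepsilon^{n-1})$. If the entries of $\mathbf w$ are $B$-bit fractions, then $|\mathbf w\cdot\mathbf q-w_1|\le2^{-2B-2}$. Distinct $B$-bit fractions differ by at least $2^{-2B}$. So continued fractions recover $w_1$ from $\mathbf w\cdot\mathbf q$, and then $w_2,\dots,w_n$ in turn.

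It follows that the single-input network computing $f(t\mathbf q)$ is reduced, and that the original network can be computed from it. Its parameters have $O(nB)$ bits. Query $f(t\mathbf q)$ at $2D+1$ distinct values of $t$, and find this rational function by interpolation.

*Finding the parents of a node.* Suppose that we know, up to sign, the potential

$$g(t)=at+b+\sum_j\beta_j\bigl(1+g_j(t)^2\bigr)^{-m}$$

of some node. We obtain $a$ as the limit of $g(t)/t$. Put

$$\lambda_j=1+g_j(0)^2,\qquad h_j(x)=\frac{\lambda_j}{1+g_j(1/x)^2}.$$

The $g_j$ are non-constant and distinct up to sign, by the proof of Proposition 2. So Lemma 1 shows that the $h_j$ are distinct and different from 1. Also $h_j(\infty)=1$. Apply Theorem 6, with $K+1$ in place of $K$, to $g(1/x)-a/x$. It returns $b$, the $h_j$ and the numbers $\beta_j\lambda_j^{-m}$.

It remains to find each $\lambda_j$. The zeros of $h_j-\lambda_j$ on the Riemann sphere have even multiplicity, so $\lambda_j$ is a critical value of $h_j$. Using resultants, list the non-zero rational critical values $\lambda$. Retain those for which $\lambda/h_j(1/t)-1$ is the square of some $g_*\in\mathbf Q(t)$.

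Run the decomposition just described on all these candidates $g_*$ in parallel. Stop when one run produces an expression which is verified, by direct expansion, to exhibit its candidate as short. The run for $\lambda=\lambda_j$ does so in expected polynomial time. No other run can, by Lemma 1, since

$$1+g_j^2=(\lambda_j/\lambda)(1+g_*^2).$$

We thus obtain $\lambda_j$, $\beta_j$ and $\pm g_j$.

Start at the output and repeat this procedure for every parent found. At most $1+K+\dots+K^L$ nodes are treated. Identifying hidden units whose potentials agree up to sign gives the reduced network, up to a permutation and sign flips. Since $D\le m^{3L}$, the expected time is as stated. □

**Proof of Theorem 6.**

To prevent coefficients from growing, we compute modulo a prime. Write each $h_j$ as a quotient of coprime monic polynomials. Choose a prime $p>2^{(mB)^c}$ with polynomially many bits, where $c$ is a large absolute constant. Modulo $p$, the $c_j$ are non-zero and the $h_j$ remain distinct and in lowest terms. The coefficients of the $h_j$ can be recovered from their residues. Moreover, $p$ exceeds every degree that occurs below.

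It suffices to find the $h_j$ over $\mathbf F_p$. By Proposition 3 their $m$-th powers are linearly independent, both over $\mathbf F_p$ and over $\mathbf Q$, so linear algebra then gives the $c_j$.

Let $U$ be the span of the $h_j^m$ over $\mathbf F_p$. The *support* of an element of $U$ is the set of indices with non-zero coefficient. Let $T$ be the span of the powers found so far, initially zero. If $F\in T$, all of them have been found.

We describe a step which takes $G\in U\setminus T$. If $G$ has a single term, the step returns its $h_j$. Otherwise it returns an element of $U\setminus T$ whose support is contained in that of $G$, and is strictly smaller with probability at least $1/2$. Starting from $G=F$, we obtain a new $h_j$ after at most $2K$ steps on average. So it is enough to carry out one step in expected polynomial time.

Let $G=\sum_{j\in J}\alpha_jh_j^m$ have support $J$, and now put $k=|J|$. For $j\in J$, write $h_j=P_jR_0$, where the $P_j$ are monic polynomials with greatest common divisor 1. Since $h_j(\infty)=1$, they all have the same degree $\Delta$. The algorithm does not know $J$, the $P_j$ or $\Delta$.

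*(a) Estimating $\Delta$.* Factor $G=G_1R^m$, where $R$ is a quotient of monic polynomials and $G_1$ is a polynomial whose irreducible factors have multiplicities less than $m$. If $k=1$, then $G_1$ is constant and $R=h_j$.

Suppose $k\ge2$, so that $\Delta\ge1$. With $Q=R/R_0$ we have

$$G_1Q^m=\sum_{j\in J}\alpha_jP_j^m.$$

The condition on multiplicities makes $Q$ a polynomial, and $\deg Q\le\Delta$. This is a minimal linear dependence among $k+1$ terms. Proposition 3 gives

$$m\Delta/2\le(m-k^2)\Delta\le\deg G_1\le m\Delta.$$

Thus the case $k=1$ is recognized by $G_1$ being constant. When $k\ge2$, the computable integer $\Delta_1=\lfloor2\deg G_1/m\rfloor$ lies between $\Delta$ and $2\Delta$.

*(b) Finding more elements of the span.* Put $v_j=(P_j/Q)^m=h_j^m/R^m$. For $0\le r\le K$, the $r$-th derivative has the form

$$v_j^{(r)}=b_{rj}\,P_j^{m-K}/Q^{m+K},\qquad\deg b_{rj}\le2K\Delta,\tag{3}$$

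where $b_{rj}$ is a polynomial. By linear algebra, compute the space $\mathcal E$ of all differential operators which have order at most $K$, have polynomial coefficients of degree at most $2K^2\Delta_1$, and annihilate $G_1$.

Consider the determinant with rows $r=0,\dots,k$, first column $(y^{(r)})$, and remaining columns $(b_{rj})$ for $j\in J$. As an operator in $y$, it is a non-zero rational multiple of the Wronskian of $y$ and the $v_j$. Its coefficients have degree at most $2K^2\Delta$, so it is a non-zero element of $\mathcal E$.

Let $\ell$ be the leading coefficient of any non-zero operator in $\mathcal E$. Compute the space $S$ of all functions

$$a/\ell^{m\Delta_1},\qquad a\in\mathbf F_p[x],\quad\deg a\le m\Delta_1(1+\deg\ell),\tag{4}$$

which are annihilated by $\mathcal E$. The Wronskian operator shows that $S$ lies in the span of the $v_j$.

Conversely, an element of that span has poles of order at most $m\Delta$, including at infinity. If $\mathcal E$ annihilates it, its finite poles are roots of $\ell$, and so it has the form (4). Hence

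$$S=\{y\in\operatorname{span}(v_j:j\in J):\ \mathcal Ey=0\}.$$

*(c) Clusters.* Join $j,l\in J$ when $\deg(P_j/P_l)\le12K^3\Delta/m$, and call the connected components *clusters*. For a cluster $C$, put $G_C=\sum_{j\in C}\alpha_jv_j$. We claim that $G_C\in S$.

Let $\Lambda\in\mathcal E$. By (3),

$$\Lambda(\alpha_jv_j)=a_jP_j^{m-K}/Q^{m+K},\qquad\deg a_j\le6K^2\Delta,$$

and $\sum_ja_jP_j^{m-K}=0$. Apply Proposition 3, with exponent $m-K$, to any minimal dependent set of the non-zero terms. Any two indices $j,l$ in such a set satisfy

$$(m-K-K^2)\deg(P_j/P_l)\le6K^3\Delta,$$

so they are joined. Every linear relation is a combination of minimal ones. The sum over each cluster therefore vanishes separately, and $\Lambda G_C=0$, as claimed.

*(d) Choosing the next element.* Put $T_1=R^{-m}T$. For a monic irreducible polynomial $\pi$, choose $y_\pi\in S\setminus T_1$ with the largest possible order at $\pi$. Define

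$$\operatorname{gap}(\pi)=\operatorname{ord}_\pi y_\pi-\min_{0\ne y\in S}\operatorname{ord}_\pi y,\qquad w(\pi)=\deg\pi\cdot\max\bigl(\operatorname{gap}(\pi)-K,\,0\bigr).$$

If $w(\pi)>0$, then $\pi^{K+1}$ divides the numerator (4) of $y_\pi$. Since $\dim S\le K$, the polynomial $\pi$ then divides the non-zero Wronskian of the numerators of a basis of $S$. Factoring this Wronskian and using linear algebra gives every $\pi$ of positive weight, together with $w(\pi)$ and $y_\pi$.

The step selects $\pi$ with probability proportional to $w(\pi)$ and returns $R^my_\pi$. This lies in $U\setminus T$ and has support contained in $J$. It remains to prove that the total weight is at least $2K^2\Delta$, while the $\pi$ for which the support is all of $J$ have total weight at most $K^2\Delta$.

*(e) The total weight.* Since $G_1\notin T_1$, some cluster $C$ has $G_C\notin T_1$. Fix $j\in C$. As the $P_l$ have greatest common divisor 1, the polynomial $P_j$ divides $\prod_{l\in J}\bigl(P_j/\gcd(P_j,P_l)\bigr)$. So some $l$ satisfies $\deg(P_j/P_l)\ge\Delta/K$. Let $C'$ be the cluster of $l$. Then

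$$\frac{G_C}{G_{C'}}=\Bigl(\frac{P_j}{P_l}\Bigr)^m\phi,\qquad\phi=\frac{\sum_{r\in C}\alpha_r(P_r/P_j)^m}{\sum_{r\in C'}\alpha_r(P_r/P_l)^m}.$$

Within a cluster, each ratio has degree at most $12K^4\Delta/m$. Hence $\deg\phi\le24K^5\Delta$. By (c),

$$\operatorname{gap}(\pi)\ge m\operatorname{ord}_\pi(P_j/P_l)+\operatorname{ord}_\pi\phi.$$

All zeros of $P_j/P_l$ are finite, because $P_j$ and $P_l$ have equal degree. Summing over the irreducible factors of its numerator gives

$$\sum_\pi w(\pi)\ge(m-K)\frac{\Delta}{K}-24K^5\Delta\ge(3K^5-1)\Delta\ge2K^2\Delta.$$

*(f) The unsuccessful choices.* The Wronskian of the $P_j^m$, $j\in J$, has the form

$$W=W_0\prod_{j\in J}P_j^{m-k+1},$$

where $W_0$ is a non-zero polynomial of degree at most $k(k-1)\Delta$.

Suppose that every $v_j$ occurs in $y_\pi$. Choose $j$ such that $\pi$ does not divide $P_j$. Replacing $P_j^m$ by the polynomial $Q^my_\pi$ multiplies $W$ by a non-zero constant. Comparing orders at $\pi$, column by column, gives

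$$\operatorname{ord}_\pi W_0\ge\operatorname{ord}_\pi(Q^my_\pi)-(k-1)\ge\operatorname{gap}(\pi)-K.$$

The last inequality holds because $Q^mS$ consists of polynomials. So these $\pi$ have total weight at most $\deg W_0\le K^2\Delta$, and the support shrinks with probability at least $1/2$. □
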